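\documentclass[preprint]{elsarticle}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\stackrel{st}{\rightsquigarrow}}
\newdefinition{remark}{Remark}
\newdefinition{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}

\begin{document}
\begin{frontmatter}

\title{Asymptotics of the Hayashi--Yoshida Estimator under Arbitrary Exogenous Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the asymptotic distribution of the Hayashi--Yoshida estimator for every sequence of exogenous, non-synchronous sampling schemes whose mesh tends to zero. The error is stably equivalent to a variable which, given the volatility paths, lies in the second Wiener chaos. The standardized error is asymptotically normal if and only if the longest duration is negligible against the root of the sum of squared durations. For diffusion-type volatility with leverage, the chaos approximation is accurate in Wasserstein distance to the square root of the mesh, for all schemes, and this order is optimal. Renewal sampling with tail index in $(1,2)$ gives a slower rate and a conditionally L\'evy-stable limit. We construct confidence intervals that are asymptotically exact uniformly over all schemes.
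\end{abstract}

\begin{keyword}
non-synchronous observations \sep Hayashi--Yoshida estimator \sep stable convergence \sep second Wiener chaos \sep heavy-tailed durations\\ \vspace*{.3cm}\noindent
\textit{MSC Classification:} 60F05\sep 60H07\sep 62G20\sep 62M10\\ \vspace*{.3cm}\noindent
\textit{JEL Classification:} C14\sep C32\sep C58
\end{keyword}
\end{frontmatter}

\section{Introduction\label{sec:1}}
The quadratic covariation of two prices is the basic measure of their co-movement in high-frequency statistics. Two assets are seldom traded at the same instants. The estimator of Hayashi and Yoshida \cite{hy} deals with this by summing the products of all returns whose time intervals overlap. Its consistency requires only that the longest time between observations, the mesh, tends to zero.

The available distribution theory requires much more. Asymptotic normality for deterministic volatilities was proved in \cite{hy2}. For random volatilities, Bibinger \cite[Theorem 2]{bib} proved a stable central limit theorem at rate $\sqrt N$, where $N$ is the number of refresh times. It assumes comparable sample sizes, a mesh of order $N^{-2/3-\epsilon}$, and convergence of three quadratic (co-)variations of time together with their difference quotients. Related theorems cover strongly predictable times \cite{hy3}, jumps \cite{bv} and hitting times \cite{pm}. Each of them imposes an asymptotic regularity on the scheme, and for continuous processes each has a conditionally Gaussian limit. Long trading pauses and durations of infinite variance lead outside this theory.

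In this article we assume only that the observation times are independent of the processes and that the mesh vanishes. Theorem \ref{T1} shows that the error is then stably equivalent to the error obtained by keeping the volatility paths and replacing the driving Brownian motion by an independent copy. This gives a necessary and sufficient condition for the central limit theorem. In particular, it contains the theorem of \cite{bib} and replaces its mesh condition by the exact one, $o(N^{-1/2})$. Theorem \ref{T2} bounds the approximation error for every single scheme, however far the law is from a mixed normal one. Theorem \ref{T3} identifies the limit for heavy-tailed durations, and Theorem \ref{T4} makes the approximation feasible. To our knowledge, these are the first distributional results for the estimator with stochastic volatility that need no regularity of the scheme. They do not cover endogenous times, and Remark \ref{endo} shows that some restriction of this kind is unavoidable.

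For deterministic volatility and zero drift the estimator is a Gaussian quadratic form. Dalalyan and Yoshida \cite{dy} used this to obtain an eigenvalue criterion for normality and, under a mesh condition, an Edgeworth expansion that also allows for drift. Necessary and sufficient conditions for Gaussian quadratic variations were derived in \cite{vii} from the fourth moment theorem \cite{np}. Our task is to reach this Gaussian situation from a model with leverage. Locally constant volatility is used in \cite{mz}, decoupling in \cite{pt}, and Gaussian interpolation for stable limits in \cite{nnp}, and we borrow all three devices. The rates in \cite{nnp} and the expansions in \cite{py} concern mixed normal limits.

Section \ref{sec:2} collects the tools, and Section \ref{sec:3} describes the model and the geometry of a sampling scheme. The main results are in Section \ref{sec:4}. Section \ref{sec:5} treats renewal sampling and Section \ref{sec:6} confidence intervals. The longer proofs are given in the appendices.

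\section{Stable convergence and Wiener chaos: a short review\label{sec:2}}
Random variables $Z_n$ on an extension of $(\Omega,\F,\P)$ converge stably to $Z$, written $Z_n\st Z$, if $\E[Uh(Z_n)]\to\E[Uh(Z)]$ for all bounded $\F$-measurable $U$ and bounded continuous $h$. Equivalently, they converge in law jointly with every $\F$-measurable random vector \cite{ae}. A limit specified by a non-random law is understood to be independent of $\F$.

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, and let $W(e)$ be the Wiener integral of $e\in L^2([0,T];\R^d)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of this space and its tensor powers, and $\|\cdot\|_p$ for $L^p(\P)$-norms. The following facts on the Malliavin derivative $D$ and the divergence $\delta$ are in \cite[Chapter 1]{nua}. For differentiable $F$ and $v$, deterministic $e$ and $p\ge2$,
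\begin{equation}\label{dual}
\E[F\delta(v)]=\E\langle DF,v\rangle,\qquad \delta(Fe)=FW(e)-\langle DF,e\rangle,\qquad \|\delta(v)\|_p\le C_p(\|v\|_p+\|Dv\|_p).
\end{equation}
If $v$ vanishes outside a deterministic set $S\subset[0,T]$, the identity $\E\,\delta(v)^2=\E\|v\|^2+\E\operatorname{tr}(Dv\circ Dv)$ gives
\begin{equation}\label{skor}
\|\delta(v)\|_2\le\|v\|_2+\|\1_{S\times S}Dv\|_2 .
\end{equation}
If $F$ depends on $W$ up to time $t$ only, then $DF$ vanishes after $t$. A real or Hilbert space valued polynomial $F$ of degree at most three in Wiener integrals satisfies $\|DF\|_p\le C_p\|F\|_p$, by hypercontractivity. With two independent Brownian motions, we apply these facts to one while holding the other fixed.

An element of the second chaos is a double Wiener--It\^o integral $G=I_2(f)$ with a symmetric kernel $f$. If $\lambda_i$ are the eigenvalues of $f$, then
\begin{equation}\label{chaos}
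G=\sum_i\lambda_i(\xi_i^2-1),\qquad \E G^2=2\|f\|^2,\qquad \E G^4=3(\E G^2)^2+48\sum_i\lambda_i^4,
\end{equation}
with independent standard normal $\xi_i$, and $\|G\|_p\le C_p\|G\|_2$. For $G\ne0$ and any random variable $\tilde G$,
\begin{equation}\label{cw}
\sup_x\P\big(|G-x|\le\epsilon\|G\|_2\big)\le C\sqrt\epsilon,\qquad
\sup_x|\P(G\le x)-\P(\tilde G\le x)|\le C\Big(\frac{\|G-\tilde G\|_2}{\|G\|_2}\Big)^{2/5},
\end{equation}
with an absolute constant $C$. The first bound is the Carbery--Wright inequality \cite{cw} in degree two. The second follows from it and Chebyshev's inequality by optimizing over $\epsilon$.

\section{The synchronized estimator for a general sampling scheme\label{sec:3}}
\begin{assump}\label{A1}
On $(\Omega,\F,(\F_t),\P)$, with a $d$-dimensional $(\F_t)$-Brownian motion $W$,
\[
dX_t=\mu^X_t\,dt+\alpha_t\cdot dW_t,\qquad dY_t=\mu^Y_t\,dt+\beta_t\cdot dW_t,\qquad t\in[0,T].
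\]
The coefficients are progressively measurable, $\alpha$ and $\beta$ are continuous in probability, and $\mu=(\mu^X,\mu^Y)$ satisfies $\int_0^T|\mu_t|^2dt<\infty$ almost surely. Almost every path of $a_t=|\alpha_t|^2$ and of $b_t=|\beta_t|^2$ is bounded and bounded away from zero.
\end{assump}
We put $c_t=\alpha_t\cdot\beta_t$, so that $[X,Y]_T=\int_0^Tc_t\,dt$. Leverage, perfect correlation and volatility jumps are allowed, and there is no Novikov condition. The model of \cite{bib} is the case $\alpha=\sigma^X(1,0)$, $\beta=\sigma^Y(\rho,\sqrt{1-\rho^2})$, on an extension of the space if necessary.

A \emph{scheme} consists of deterministic observation times $0=t_0<\dots<t_n=T$ of $X$ and $0=\tau_0<\dots<\tau_m=T$ of $Y$. Random schemes independent of $\F$ are called \emph{exogenous} and are handled by conditioning. The intervals $(t_{i-1},t_i]$ and $(\tau_{i-1},\tau_i]$ are the $X$- and $Y$-intervals, and $X(I)$ is the increment of $X$ over $I$. The estimator and its error are
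\[
\widehat{[X,Y]}_T=\sum_{I\cap J\ne\emptyset}X(I)Y(J),\qquad \Er=\widehat{[X,Y]}_T-[X,Y]_T,
\]
where $I$ runs over the $X$-intervals and $J$ over the $Y$-intervals. Let $\Rc\subset[0,T]^2$ be the union of the rectangles $I\times J$ that occur in this sum.

We use the synchronization of \cite{pal,bib}. The refresh times \cite{bhls} are $T_0=0$ and
\[
T_j=\max\big(\min\{t_i:t_i>T_{j-1}\},\ \min\{\tau_i:\tau_i>T_{j-1}\}\big),
\]
up to $T_N=T$. Set $T_j=0$ for $j<0$ and $T_j=T$ for $j>N$. For $1\le j\le N$ we call $\Pi_j=(T_{j-1},T_j]$ a \emph{cell} and $\Lambda_j=(T_{j-2},T_{j+1}]$ a \emph{window}. Their lengths are $\Delta_j$ and $\ell_j$. Let $I_j$ be the union of the $X$-intervals that meet $\Pi_j$, and define $J_j$ likewise for $Y$. The two scales of a scheme are
\[
\Delta_*=\max_j\Delta_j,\qquad r=\Big(\sum_j\Delta_j^2\Big)^{1/2}.
\]
Note that $T^2/N\le r^2\le T\Delta_*$, and $\sum_j\ell_j^q\le3^q\sum_j\Delta_j^q$ for $q\ge1$.

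\begin{lem}\label{geo}
(i) $I_j\cup J_j\subset\Lambda_j$ and $I_j\cap J_j=\Pi_j$.

(ii) $\Rc$ is the disjoint union of the rectangles $I_j\times J_j$. Hence $\widehat{[X,Y]}_T=\sum_jX(I_j)Y(J_j)$, and the area of $\Rc$ satisfies $r^2\le|\Rc|\le9r^2$.

(iii) The longest $X$- or $Y$-interval has length in $[\Delta_*,2\Delta_*]$, and for $q\ge1$,
\[
\sum_j\Delta_j^q\le\sum_I|I|^q+\sum_J|J|^q\le2^q\sum_j\Delta_j^q .
\]
\end{lem}
\begin{proof}
Every cell contains an observation time of each process, and every $T_j$ is an observation time of at least one. This proves (i), and shows that an $X$- or $Y$-interval meets at most two cells.

A non-empty intersection $I\cap J$ has no observation time in its interior, so it lies in one cell $\Pi_j$, and then $I\times J\subset I_j\times J_j$. Conversely, one of the processes is not observed in the interior of $\Pi_j$, so $\Pi_j$ lies in a single $X$- or $Y$-interval. Therefore any $I\subset I_j$ and $J\subset J_j$ meet in $\Pi_j$. This proves (ii).

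Part (iii) follows because each cell lies in one observation interval and each observation interval meets at most two cells.
\end{proof}

We shall often use the following bound. Let $\zeta_j$ be Hilbert space valued, measurable at time $T_{j+1}$ and centred given the past at time $T_{j-2}$, in some filtration. Burkholder's inequality on each residue class of $j$ modulo three gives
\begin{equation}\label{burk}
\Big\|\sum_j\zeta_j\Big\|_p\le C_p\Big(\sum_j\|\zeta_j\|_p^2\Big)^{1/2},\qquad p\ge2 .
\end{equation}

\section{Asymptotic distribution theory\label{sec:4}}
\begin{defi}[\textbf{decoupled error}]
Let $W'$ be a $d$-dimensional Brownian motion independent of $\F$ and of the scheme. Put $X'=\int\alpha\cdot dW'$, $Y'=\int\beta\cdot dW'$ and
\[
\Er'=\sum_jX'(I_j)Y'(J_j)-\int_0^Tc_t\,dt,\qquad V=\E[\Er'^2\,|\,\F],\qquad \Psi(x)=\P(\Er'\le x\,|\,\F).
\]
For a random scheme, $V$ and $\Psi$ are also conditional on the scheme.
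\end{defi}
Given $\F$, we have $\Er'=I_2(f)$ with respect to $W'$, where $f$ is the symmetrization of $\1_\Rc(s,t)\,\alpha_s\otimes\beta_t$. Thus, with $\Rc^\top$ the reflection of $\Rc$ in the diagonal,
\begin{equation}\label{V}
V=\iint_\Rc a_sb_t\,ds\,dt+\iint_{\Rc\cap\Rc^\top}c_sc_t\,ds\,dt .
\end{equation}

\begin{prop}\label{eig}
Let $\underline v=\inf a\cdot\inf b$ and $\overline v=\sup a\cdot\sup b$. For every scheme, $V$ and the eigenvalues $\lambda_i$ of $f$ satisfy
\[
\underline v\,r^2\le\sum_j\iint_{\Pi_j\times\Pi_j}a_sb_t\,ds\,dt\le V\le18\,\overline v\,r^2,\qquad
\tfrac12\underline v^{1/2}\Delta_*\le\max_i|\lambda_i|\le6\,\overline v^{1/2}\Delta_* .
\]
\end{prop}
\begin{proof}
The kernel $f$ is bounded by $\overline v^{1/2}$, vanishes for $|s-t|>3\Delta_*$, and has $\|f\|^2\le\overline v|\Rc|$. This and Schur's test give the upper bounds. The restriction of $f$ to $\Pi_j\times\Pi_j$ is the symmetrization of $x\otimes y$, where $x=\alpha\1_{\Pi_j}$ and $y=\beta\1_{\Pi_j}$. Its eigenvalues are $\frac12(\langle x,y\rangle\pm\|x\|\|y\|)$ and zero. This gives the lower bounds.
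\end{proof}

The following theorem is our key result. In contrast to \cite{bib,hy3}, it involves no rate for the mesh and no limit of any statistic of the scheme.

\begin{theo}\label{T1}
Let Assumption \ref{A1} hold, and take any sequence of schemes with $\Delta_*\to0$. For $w=r$, for $w=\sqrt V$, and for every bounded $\F$-measurable $U$,
\begin{equation}\label{main}
\sup_h\big|\E[Uh(\Er/w)]-\E[Uh(\Er'/w)]\big|\longrightarrow0,
\end{equation}
where the supremum is over all $1$-Lipschitz $h$ with $|h|\le1$. Moreover, $\Psi(\Er)\st\mathrm{Unif}(0,1)$.
\end{theo}
The proof is in Appendix \ref{app:A}. Since the sequence is arbitrary, the convergence is uniform over all schemes with $\Delta_*\le\epsilon$ as $\epsilon\to0$. It therefore extends to exogenous schemes with $\Delta_*\to0$ in probability. For Brownian motions, $\Delta_*\to0$ is already necessary for consistency, by Proposition \ref{eig} and \eqref{cw}.

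\begin{cor}\label{iff}
Under Assumption \ref{A1}, for exogenous schemes with $\Delta_*\to0$ in probability, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Delta_*/r\to0$ in probability;
\item[(ii)] $\Er/\sqrt V\st\mathbf N(0,1)$;
\item[(iii)] $\Er/\sqrt V\to\mathbf N(0,1)$ in law.
\end{enumerate}
\end{cor}
\begin{proof}
By Theorem \ref{T1} we may replace $\Er$ by $\Er'$. Under (i), Proposition \ref{eig} gives $\sum_i\lambda_i^4/V^2\le\max_i\lambda_i^2/(2V)\to0$ in probability. Lyapunov's theorem, applied conditionally to \eqref{chaos}, yields (ii). Clearly (ii) implies (iii).

All moments of $\Er'/\sqrt V$ are bounded, so (iii) forces its fourth moment to tend to $3$. By \eqref{chaos}, $\E[\sum_i\lambda_i^4/V^2]\to0$. By Proposition \ref{eig}, $\sum_i\lambda_i^4/V^2\ge(\underline v/(72\overline v))^2(\Delta_*/r)^4$, and (i) follows.
\end{proof}

To compare with \cite{bib}, let $h_j=|I_j\cap J_{j+1}|\,|I_{j+1}\cap J_j|$ for $j<N$, and $h_N=0$. Let $G^N$, $F^N$ and $H^N$ be the measures that give the point $T_j$ the masses
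\[
\frac NT\Delta_j^2,\qquad\frac NT\big(|I_j||J_j|-\Delta_j^2\big),\qquad\frac NTh_j ,
\]
respectively. Up to boundary terms of order $N\Delta_*^2$, their distribution functions are the quadratic (co-)variations of time in \cite[Definition 2]{bib}.

\begin{cor}\label{old}
Let Assumption \ref{A1} hold with continuous $\alpha$ and $\beta$. Suppose that $\Delta_*\to0$ and that $G^N,F^N,H^N$ converge weakly to finite measures $G^\infty,F^\infty,H^\infty$. Then
\[
\sqrt N\,\Er\st\mathbf N\Big(0,\ T\int ab\,d(G^\infty+F^\infty)+T\int c^2\,d(G^\infty+2H^\infty)\Big)
\]
holds if and only if $\Delta_*=o(N^{-1/2})$.
\end{cor}
\begin{proof}
The set $\Rc\cap\Rc^\top$ is the disjoint union of the rectangles $(I_j\cap J_k)\times(J_j\cap I_k)$. Their area is $\Delta_j^2$ for $k=j$ and $h_{j\wedge k}$ for $|j-k|=1$. For $k\ge j+2$ they are empty, because $I_k$ and $J_k$ lie after $T_j$ and one of $I_j,J_j$ ends at $T_j$. The case $k\le j-2$ is symmetric. By \eqref{V} and uniform continuity, $NV$ converges almost surely to the stated variance, which is positive. Also $Nr^2=TG^N([0,T])$ has a positive finite limit. Now apply Corollary \ref{iff}.
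\end{proof}

\begin{remark}
In \cite{bib} the points $0$ and $T$ need not be observation times, and the end gaps count towards the mesh. Adjoining these points adds at most four rectangles with sides $O(\Delta_*)$ to $\Rc$. This changes the estimator by $O_p(\Delta_*)$ and \eqref{V} by $O_p(\Delta_*^2)$, which is negligible under the mesh condition of \cite{bib}. Thus \cite[Theorem 2]{bib} follows. Its conditions on the ratio $n/m$, on differentiability of the limits and on difference quotients are not needed.
\end{remark}

\begin{remark}\label{endo}
Exogeneity cannot be weakened to predictability, even with a fixed lead time. Let $X,Y$ be independent standard Brownian motions, observed synchronously with step $1/n$ on $[0,1]$. On $[1,2]$ use step $1/n$ if the error accumulated by time $1/2$ is positive, and step $1/n^2$ otherwise. Then $\Delta_*/r\to0$, and $nV$ is asymptotically $2$ in the first case and $1$ in the second. The variables $\Er/\sqrt V$ are bounded in $L^2$, and their mean tends to $(2^{-1/2}-1)/(2\sqrt\pi)\neq0$.
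\end{remark}

\noindent\textbf{Example.}
For a standard normal vector $\xi\in\R^d$ independent of $\F$, put
\begin{equation}\label{ups}
\Upsilon_t=(\alpha_t\cdot\xi)(\beta_t\cdot\xi)-c_t .
\end{equation}
Observe both processes at the times $i/n$ in $[0,1]$, except that $X$ is not observed during $(s,s+xn^{-1/2})$, where $0\le s<1$ and $x>0$. Then $\Rc$ consists of squares, and Theorem \ref{T1} gives
\[
\sqrt n\,\Er\st\Big(\int_0^1(a_tb_t+c_t^2)\,dt\Big)^{1/2}\xi_0+x\Upsilon_s ,
\]
with a further independent standard normal $\xi_0$. A single pause of this length keeps the rate $\sqrt n$ but changes the type of the limit law.\medskip

We turn to the accuracy of \eqref{main}. Fix $H\in(0,1/2]$.

\begin{defi}[\textbf{regular functionals}]
A family of twice Malliavin differentiable functionals of $W$ is \emph{regular} if there are constants $C_p$, $p\ge2$, with the following property. For each member $U$ there is a deterministic function $k\ge0$ such that $\int_Ik^2\le|I|^{2H}$ for all intervals $I$ and, for almost all $s,t$,
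\[
\|U\|_p\le C_p,\qquad\|D_sU\|_p\le C_p\,k(s),\qquad\|D^2_{s,t}U\|_p\le C_p\,k(s)k(t).
\]
\end{defi}

\begin{assump}\label{A2}
The filtration is generated by $W$. The components of $\alpha_t$ and $\beta_t$, $t\in[0,T]$, form a regular family, with $k$ depending measurably on $t$. For all $p\ge2$, all $s,t$ and $\phi\in\{\alpha,\beta,\mu\}$,
\[
\|\phi_t-\phi_s\|_p\le C_p|t-s|^H,\qquad\|\mu_t\|_p+\|1/a_t\|_p+\|1/b_t\|_p\le C_p .
\]
\end{assump}
For $H=1/2$, regularity means that the first two derivative kernels are bounded in every $L^p$. This holds when $\alpha$ and $\beta$ are smooth functions, with derivatives of polynomial growth, of a diffusion whose coefficients are smooth with bounded derivatives \cite[Section 2.2]{nua}. The diffusion need not be elliptic. Rough volatilities such as $\exp(\int_0^t(t-s)^{H-1/2}dW^1_s)$ are regular with $k(s)=\sqrt{2H}\,(t-s)^{H-1/2}\1_{\{s<t\}}$.

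\begin{theo}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $U$ be regular. For every scheme, every $1$-Lipschitz $h$, and $w=r$ or $w=\sqrt V$,
\[
\big|\E[Uh(\Er/w)]-\E[Uh(\Er'/w)]\big|\le C\varrho\le C\Delta_*^H,\qquad\text{where }\ \varrho^2=\frac{\sum_j\Delta_j^{2+2H}}{\sum_j\Delta_j^2}.
\]
The constant $C$ depends only on $T$, $d$, $H$ and the constants $C_p$ of the model and of $U$.
\end{theo}
For $U=1$ this bounds the Wasserstein distance $d_W(\Er/w,\Er'/w)$. The proof, in Appendix \ref{app:B}, has to cover schemes in which a few cells carry most of the variance, so that no Gaussian smoothing is available.

\begin{prop}\label{sharp}
(a) If the coefficients are constant and $\mu^X\mu^Y\neq0$, then for every scheme
\[
d_W(\Er/\sqrt V,\Er'/\sqrt V)\ge|\mu^X\mu^Y|\,(2ab)^{-1/2}\,r .
\]

(b) Let $\eta_n>0$ tend to zero. There is a driftless model with smooth volatility paths that satisfies Assumptions \ref{A1} and \ref{A2} for $H=1/2$, except for the bound on $D^2$, and for which
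\[
\limsup_{n\to\infty}\ \eta_n^{-1}\,d_W(\Er/\sqrt V,\Er'/\sqrt V)=\infty
\]
under synchronous sampling with step $1/n$.
\end{prop}
This is proved in Appendix \ref{app:C}. By (b), Assumption \ref{A1} alone gives no rate. By (a), the bound of Theorem \ref{T2} for $H=1/2$ is attained whenever $\sum_j\Delta_j^3=O(r^4)$, for instance when all cells have equal length. In particular the power $\Delta_*^{1/2}$ is optimal. We do not claim that $\varrho$ is optimal for other schemes or for $H<1/2$.

\section{Independent renewal sampling\label{sec:5}}
Let $(\zeta_i)$ and $(\tilde\zeta_i)$ be two i.i.d.\ sequences of positive variables with finite means $m_1$ and $m_2$, independent of each other and of $\F$. In this section $n$ is a frequency parameter. The process $X$ is observed at $0$, at $T$ and at all times $(\zeta_1+\dots+\zeta_i)/n<T$. The times of $Y$ are built from $(\tilde\zeta_i)$ in the same way. Recall that $\zeta_1$ is in the domain of attraction of the normal law if $x\mapsto\E[\zeta_1^2\1_{\{\zeta_1\le x\}}]$ is slowly varying; we include constants in this class.

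\begin{theo}\label{T3}
Let Assumption \ref{A1} hold.

(a) If both duration laws are in the domain of attraction of the normal law, then $\Er/\sqrt V\st\mathbf N(0,1)$. If the two laws coincide, this condition is also necessary.

(b) Let $1<\kappa<2$. Suppose that $x^\kappa\P(\zeta_1>x)\to q_1$ and $x^\kappa\P(\tilde\zeta_1>x)\to q_2$ as $x\to\infty$, with $\nu=q_1/m_1+q_2/m_2\in(0,\infty)$. Then $n^{1-1/\kappa}\Er\st\Xi$, where $\Xi$ is $\kappa$-stable given $\F$:
\[
\E[e^{iy\Xi}\,|\,\F]=\exp\Big(\nu\kappa\,\Gamma(-\kappa)\int_0^T\E\big[(-iy\Upsilon_t)^\kappa\,\big|\,\F\big]\,dt\Big).
\]
Here $\Upsilon_t$ is given by \eqref{ups}, and the power is the principal one.
\end{theo}
\begin{proof}
Put $k=\lfloor nT/(2m_1)\rfloor$. With probability tending to one, there are more than $k$ and at most $3k$ $X$-intervals, and similarly for $Y$. As the means are finite, $\Delta_*\to0$ in probability.

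(a) The domain of attraction condition is equivalent to $\max_{i\le k}\zeta_i^2/\sum_{i\le k}\zeta_i^2\to0$ in probability \cite{obr}. It is also equivalent to $\sum_{i\le k}\zeta_i^2/v_k\to1$ in probability for some constants $v_k$ \cite[Section 8.8]{bgt}. It thus implies $\max_{i\le3k}\zeta_i^2/\sum_{i\le k}\zeta_i^2\to0$. Lemma \ref{geo}(iii) and Corollary \ref{iff} give sufficiency.

Conversely, let the laws coincide and let the central limit theorem hold. The same two results show that the largest of the first $k$ squares in an i.i.d.\ sample of size $6k$ is negligible against the sum of all $6k$ squares. Every large sample size lies in $[6k,7k]$ for some $n$. Cover such a sample by seven subsets of size $k$. By exchangeability its largest square is negligible against its sum of squares, which is the criterion of \cite{obr}.

(b) Put $u_n=n^{1/\kappa-1}$, and mark each $X$- or $Y$-interval $I$ by its left endpoint and by $|I|/u_n$. By \cite[Proposition 3.21]{res} and the law of large numbers, the marks converge in law to a Poisson process $\{(s_i,x_i)\}$ on $[0,T]\times(0,\infty]$ with intensity $\nu\,ds\,\kappa x^{-\kappa-1}dx$.

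Fix $\epsilon\in(0,1)$, and call an interval large if its length exceeds $\epsilon u_n$. The $s_i$ are distinct, so the large intervals are disjoint with probability tending to one. Let $Q$ be the sum of the squared lengths of all intervals, and $Q_\epsilon$ the sum over those that are not large. Outside an event of vanishing probability, $Q_\epsilon$ is bounded by a variable with mean at most
\[
Cn^{-1}\,\E\big[(\zeta_1\wedge\epsilon n^{1/\kappa})^2+(\tilde\zeta_1\wedge\epsilon n^{1/\kappa})^2\big]\le C\epsilon^{2-\kappa}u_n^2 .
\]
Hence $r^2\le Q=O_p(u_n^2)$. By \eqref{main} it suffices to find the stable limit of $\Er'/u_n$.

The set $\Rc$ contains the square $I\times I$ of every observation interval $I$. If $I$ and $J$ overlap, then either $I\times J$ lies in such a square, or neither interval contains the other. Each interval belongs to at most two pairs of the second kind. When the large intervals are disjoint, no such pair has two large members. By the Cauchy--Schwarz inequality, the part of $\Rc$ outside the squares of the large intervals then has area at most $Q_\epsilon+2\sqrt{Q_\epsilon Q}$. Its contribution to $\Er'$ has conditional variance at most $2\overline v$ times this area. It is therefore negligible against $u_n$ as $n\to\infty$ and then $\epsilon\to0$.

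A large interval $I$ contributes $X'(I)Y'(I)-\int_Ic$. Realize the convergence of the marks almost surely, independently of $\F$ and $W'$. Since $\alpha$ and $\beta$ are continuous in probability, the sum of these contributions, divided by $u_n$, converges stably to $\sum_{x_i>\epsilon}x_i\Upsilon^{(i)}_{s_i}$, with an independent copy of $\xi$ in each term. As $\E[\Upsilon_t|\F]=0$, the conditional characteristic function of this sum is
\[
\exp\Big(\nu\int_0^T\int_\epsilon^\infty\E\big[e^{iyx\Upsilon_t}-1-iyx\Upsilon_t\,\big|\,\F\big]\,\kappa x^{-\kappa-1}dx\,dt\Big).
\]
Let $\epsilon\to0$ and use $\int_0^\infty(e^{izx}-1-izx)x^{-\kappa-1}dx=\Gamma(-\kappa)(-iz)^\kappa$.
\end{proof}

Suppose that the durations have a finite moment of order $2+2H$, as under Poisson sampling. Then $\E N=O(n)$, and $\E\sum_j\Delta_j^{2+2H}=O(n^{-1-2H})$ by Lemma \ref{geo}(iii) and Wald's identity. Since $r^{-2}\le N/T^2$, we get $\E\varrho=O(n^{-H})$. Under Assumption \ref{A2} the approximation in Theorem \ref{T2} thus holds at rate $n^{-H}$, without a logarithmic factor.

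\section{Estimation of the error distribution\label{sec:6}}
When $\Delta_*/r$ does not vanish, a variance estimate does not determine the limit law. We therefore estimate $\Psi$ itself, by simulating Gaussian returns on the actual scheme. The idea is that of the local Gaussian bootstrap, which \cite{hou} studies for synchronous data.

Divide $(0,T]$ into $K=\lceil(T/\Delta_*)^{1/2}\rceil$ bins of equal length. For $t$ in a bin $A$, set
\[
\hat a_t=\frac1{|A|}\sum_{t_i\in A}(X_{t_i}-X_{t_{i-1}})^2,\qquad
\hat b_t=\frac1{|A|}\sum_{\tau_i\in A}(Y_{\tau_i}-Y_{\tau_{i-1}})^2,\qquad
\hat c_t=\frac1{|A|}\sum_{T_j\in A}X(I_j)Y(J_j).
\]
Form the symmetric $2\times2$ matrix with these entries, and let $\hat\Sigma_t$ be the result of setting its negative eigenvalues to zero. Let $(X^*,Y^*)^\top=\int\hat\Sigma^{1/2}dW^*$, with a planar Brownian motion $W^*$ independent of $\F$, and put
\[
\Er^*=\sum_jX^*(I_j)Y^*(J_j)-\int_0^T(\hat\Sigma_t)_{12}\,dt,\qquad\hat\Psi(x)=\P(\Er^*\le x\,|\,\F).
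\]
The function $\hat\Psi$ and its quantiles $\hat q_p$ depend on the data only and can be simulated.

\begin{theo}\label{T4}
Under Assumption \ref{A1}, along every sequence of schemes with $\Delta_*\to0$,
\[
\sup_x|\hat\Psi(x)-\Psi(x)|\stackrel{p}{\longrightarrow}0\qquad\text{and}\qquad\hat\Psi(\Er)\st\mathrm{Unif}(0,1).
\]
Consequently, for $0<p<1$,
\[
\lim_{\epsilon\to0}\ \sup_{\text{schemes}:\,\Delta_*\le\epsilon}\Big|\P\Big(\widehat{[X,Y]}_T-\hat q_{1-p/2}\le[X,Y]_T\le\widehat{[X,Y]}_T-\hat q_{p/2}\Big)-(1-p)\Big|=0 .
\]
\end{theo}
The same interval is thus valid in both regimes of Theorem \ref{T3}, without knowledge of the rate or of the tail index. The proof is in Appendix \ref{app:D}.

\renewcommand{\appendixname}{}
\appendix
\section{Proof of Theorem \ref{T1}\label{app:A}}
\subsection{Localization and the drift}
Truncate the lengths of $\alpha_t$ and $\beta_t$ to $[1/K_0,K_0]$, keeping their directions, and set $\mu_t=0$ once $\int_0^t|\mu|^2$ exceeds $K_0$. This preserves Assumption \ref{A1}. It changes nothing on an event that does not depend on the scheme and whose probability tends to one as $K_0\to\infty$. We may thus assume these bounds. Then $t\mapsto(\alpha_t,\beta_t)$ is uniformly continuous in every $L^p$.

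For progressively measurable $\phi,\psi$, define the bilinear form
\[
\Er(\phi,\psi)=\sum_j\Big(\int_{I_j}\phi\cdot dW\int_{J_j}\psi\cdot dW-\int_{\Pi_j}\phi_t\cdot\psi_t\,dt\Big).
\]
Define $\Er'(\phi,\psi)$ in the same way with $W'$, in the filtration $\F\vee\sigma(W'_s,s\le t)$. By Lemma \ref{geo}(i), the bound \eqref{burk} applies. With the Burkholder--Davis--Gundy inequality it gives
\begin{equation}\label{bil}
\|\Er(\phi,\psi)\|_2+\|\Er'(\phi,\psi)\|_2\le Cr\,\sup_t\|\phi_t\|_4\,\sup_t\|\psi_t\|_4 .
\end{equation}
For the bound on $\Er'(\phi,\psi)$ it is enough that $\phi$ and $\psi$ are $\F$-measurable processes. Clearly $\Er'=\Er'(\alpha,\beta)$.

\begin{lem}
$\Er-\Er(\alpha,\beta)=o_p(r)$.
\end{lem}
\begin{proof}
The products of two drift increments contribute at most
\[
\sum_j\ell_j\int_{\Lambda_j}|\mu|^2\le3r\Big(3K_0\max_j\int_{\Lambda_j}|\mu|^2\Big)^{1/2}=o(r)\quad\text{almost surely}.
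\]
The two mixed terms are symmetric, so consider $\sum_j\int_{I_j}\mu^Xdt\int_{J_j}\beta\cdot dW$. It is linear in $\mu^X$. By the Cauchy--Schwarz inequality its $L^1$-norm is at most $Cr(\E\int_0^T|\mu^X|^2)^{1/2}$. Truncation and backward averaging approximate $\mu^X$ in $L^2(dt\otimes\P)$ by bounded adapted processes with uniformly Lipschitz paths, so we may assume that $\mu^X$ is one of these. Replace $\mu^X_t$ by $\mu^X_{T_{j-2}}$ in the $j$th summand. This costs at most $C\sum_j\ell_j^{5/2}$ in $L^2$. By \eqref{burk}, the resulting sum has norm at most $C(\sum_j\ell_j^3)^{1/2}$. Both quantities are $O(r\Delta_*^{1/2})$.
\end{proof}

\subsection{Reduction to finitely many coefficients}
Divide $(0,T]$ into $k$ equal intervals $A_l=(z_{l-1},z_l]$, and replace $\alpha,\beta$ on $A_l$ by their values at $z_{l-1}$. By \eqref{bil}, this changes $\Er(\alpha,\beta)/r$ and $\Er'/r$ by amounts that tend to zero in $L^2$ as $k\to\infty$, uniformly in the scheme. The same holds for the conditional standard deviation $\sqrt V/r$, which stays above $K_0^{-2}$. By \eqref{cw}, applied conditionally, $x\mapsto\Psi(rx)$ is H\"older continuous with a fixed constant, and its change in supremum norm tends to zero in probability, again uniformly. It therefore suffices to prove the theorem for zero drift and such step coefficients, with $k$ fixed.

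Let $\Phi$ be the vector of all $\alpha_{z_{l-1}}$ and $\beta_{z_{l-1}}$. It takes values in the compact set on which each of these vectors has length in $[1/K_0,K_0]$. Let $\Theta$ be the vector of the variables
\[
\Theta_{ll'}^{ii'}=\frac1r\sum_j\Big(W^i(I_j\cap A_l)\,W^{i'}(J_j\cap A_{l'})-\1_{\{i=i',\,l=l'\}}|\Pi_j\cap A_l|\Big),
\]
and define $\Theta'$ likewise from $W'$. Then $\Er/r=q(\Phi,\Theta)$ and $\Er'/r=q(\Phi,\Theta')$, with the fixed polynomial
\[
q(\Phi,\Theta)=\sum_{l,l',i,i'}\alpha^i_{z_{l-1}}\beta^{i'}_{z_{l'-1}}\Theta^{ii'}_{ll'} .
\]
Moreover, $V/r^2$ and $\Psi(r\,\cdot)$ are the variance and the distribution function of $q(\varphi,\Theta')$, evaluated at $\varphi=\Phi$.

Hence each of $h(\Er/r)$, $h(\Er/\sqrt V)$ and $\Psi(\Er)$ has the form $\chi(\Phi,\Theta)$, and its counterpart with $\Er'$ is $\chi(\Phi,\Theta')$. The deterministic functions $\chi$ depend on the scheme and on $h$. They are bounded by one and equicontinuous on compact sets; for $\Psi$ this follows from \eqref{cw}. Since $\Psi(\Er')$ is uniform and independent of $\F$, it remains to show that
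\begin{equation}\label{goal}
\E[U\chi(\Phi,\Theta)]-\E[U\chi(\Phi,\Theta')]\longrightarrow0
\end{equation}
for any sequence of such functions.

\subsection{Asymptotic independence}
Each component of $\Theta$ is a double integral $I_2(g)$, where $\|g\|\le3$ and $g(s,t)=0$ for $|s-t|>3\Delta_*$. Regard $g$ as an operator. For fixed $e\in L^2([0,T];\R^d)$, the Cauchy--Schwarz inequality gives
\[
\|ge\|^2\le9\sup_s\int_{|t-s|\le3\Delta_*}|e(t)|^2dt\longrightarrow0 .
\]
Let $P$ be the projection onto the span of finitely many orthonormal $e_i$. Then
\[
\|g-(1-P)g(1-P)\|\le2\Big(\sum_i\|ge_i\|^2\Big)^{1/2}\longrightarrow0,
\]
and $I_2((1-P)g(1-P))$ is independent of the $W(e_i)$. Thus
\[
\E[U\psi(\Theta)]-\E[U]\,\E[\psi(\Theta)]\longrightarrow0
\]
for bounded Lipschitz $\psi$ and bounded functions $U$ of finitely many $W(e_i)$. By density this holds for all bounded $\sigma(W)$-measurable $U$. Conditioning on $W$ extends it to all bounded $\F$-measurable $U$.

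From any subsequence, choose a further one along which $\Theta$ converges in law to some $\Theta_\infty$ and $\chi$ converges locally uniformly. This is possible by tightness and the Arzel\`a--Ascoli theorem. Both $(U,\Phi,\Theta)$ and $(U,\Phi,\Theta')$ then converge in law to $(U,\Phi,\Theta_\infty)$, with $\Theta_\infty$ independent of $(U,\Phi)$. This proves \eqref{goal}.\hfill$\Box$

\section{Proof of Theorem \ref{T2}\label{app:B}}
By mollification we may assume that $|h'|\le1$ and that $h''$ is bounded and continuous. No constant below depends on $h''$. Write $\eps_j=\ell_j/r$, and for a set $\A$ of indices put
\[
\varrho_\A^2=\sum_{j\in\A}\eps_j^2\ell_j^{2H}.
\]
Then $\sum_j\eps_j^2\le9$ and $\varrho_\A\le C\varrho$. A subscript $j$ on $\alpha,\beta,a,b,c$ denotes the value at $T_{j-2}$. The derivatives $D\alpha_j$ and $D\beta_j$ vanish on $\Lambda_j$ and after it. Let $(\G_t)$ be the filtration of $(W,W')$.

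Regularity is preserved under products and under averages with respect to a probability measure. In both cases one averages the functions $k^2$ and uses the Cauchy--Schwarz inequality. By \eqref{V}, the family of all $V/r^2$ is therefore regular. Its negative moments are bounded, by Proposition \ref{eig} and Jensen's inequality. By the chain rule, $Z=r/w$ and $UZ$ are regular, uniformly in the scheme.

\subsection{Freezing and interpolation}
For a $(\G_t)$-Brownian motion $B$, let
\[
M(B)=\frac1r\sum_j\big((\alpha_j\cdot B(I_j))(\beta_j\cdot B(J_j))-c_j\Delta_j\big)=\sum_j\eps_j\sum_{i,i'}\alpha_j^i\beta_j^{i'}\pi_j^{ii'},
\]
where $\pi_j^{ii'}=(B^i(I_j)B^{i'}(J_j)-\1_{\{i=i'\}}\Delta_j)/\ell_j$. The $\pi_j^{ii'}$ are centred, independent of $\G_{T_{j-2}}$ and bounded in every $L^p$. By \eqref{burk}, $M(B)$ is bounded in every $L^p$.

\begin{lem}\label{freeze}
$\|\Er/r-M(W)\|_2+\|\Er'/r-M(W')\|_2\le C\varrho$.
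\end{lem}
\begin{proof}
In the martingale part, freezing the coefficients at $T_{j-2}$ changes the $j$th summand by a variable that is centred given $\G_{T_{j-2}}$ and has norm at most $C\ell_j^{1+H}$. The mixed terms with the drift frozen at $T_{j-2}$ are also centred, with norm at most $C\ell_j^{3/2}\le C\ell_j^{1+H}$. By \eqref{burk} all these terms sum to $O(r\varrho)$. The remaining drift terms have norm at most $C\ell_j^{3/2+H}$, and $\sum_j\ell_j^{3/2+H}\le(3T\sum_j\ell_j^{2+2H})^{1/2}\le Cr\varrho$. The argument for $\Er'$ is the same without drift.
\end{proof}

For $\theta\in[0,\pi/2]$, consider the independent Brownian motions
\[
B=W\cos\theta+W'\sin\theta,\qquad\dot B=-W\sin\theta+W'\cos\theta .
\]
In the coordinates $(B,\dot B)$, a functional $F$ of $W$ has derivative $\cos\theta\,DF$ with respect to $B$ and $-\sin\theta\,DF$ with respect to $\dot B$. Put $M=M(B)$ and
\begin{gather*}
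u=\sum_ju_j,\qquad u_j=\frac1r\Big((\beta_j\cdot B(J_j))\,\alpha_j\1_{I_j}+(\alpha_j\cdot B(I_j))\,\beta_j\1_{J_j}\Big),\\
g=M\,DZ+Zg_0,\qquad g_0=\sum_j\eps_j\sum_{i,i'}\pi_j^{ii'}D(\alpha_j^i\beta_j^{i'}).
\end{gather*}
The derivative of $ZM$ with respect to $\dot B$ is $-\sin\theta\,g$. By the second formula in \eqref{dual}, $dM/d\theta$ is the divergence of $u$ with respect to $\dot B$; the correction terms vanish because $D\alpha_j$ and $D\beta_j$ vanish on $\Lambda_j$. Duality gives
\begin{equation}\label{inter}
-\frac d{d\theta}\E[Uh(ZM)]=\sin\theta\,\E\big[h'(ZM)\langle D(UZ),u\rangle\big]+\sin\theta\,\E\big[UZh''(ZM)\langle g,u\rangle\big].
\end{equation}
In view of Lemma \ref{freeze}, it suffices to bound both terms by $C\varrho$, uniformly in $\theta$.

\subsection{Derivatives of regular functionals are nearly orthogonal to $u$}
\begin{lem}\label{orth}
Let $\A$ be a set of indices, $A\subset[0,T]$ a deterministic Borel set, and $\bar u=\1_A\sum_{j\in\A}u_j$. For regular $F$, intervals $I$ and $p\ge2$,
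\[
\|\langle DF,\bar u\rangle\|_p\le C\varrho_\A,\qquad\|\langle g,\bar u\rangle\|_p\le C\varrho_\A,\qquad\|\1_Ig\|_p\le C|I|^H .
\]
\end{lem}
\begin{proof}
The variable $\langle DF,\bar u\rangle$ is a sum of $2d^2$ expressions
\[
\sum_{j\in\A}G_jB(e_j),\qquad G_j=\eps_j\,\alpha_j^i\beta_j^{i'}\langle DF,\tilde e_j\rangle,
\]
where $e_j,\tilde e_j$ are deterministic, supported in $\Lambda_j$ and of norm at most one. Let $k$ be the function attached to $F$, and put $k_j^2=\int_{\Lambda_j}k^2$. Then $k_j\le\ell_j^H$ and $\sum_jk_j^2\le3T^{2H}$. Minkowski's inequality gives
\[
\|G_j\|_p+\|DG_j\|_p\le C\eps_jk_j,\qquad
\|\langle DG_j,e_j\rangle\|_p=\eps_j\big\|\alpha_j^i\beta_j^{i'}\langle D^2F,\tilde e_j\otimes e_j\rangle\big\|_p\le C\eps_jk_j^2 .
\]
With $\delta_B$ the divergence with respect to $B$, \eqref{dual} yields
\[
\sum_{j\in\A}G_jB(e_j)=\delta_B\Big(\sum_{j\in\A}G_je_j\Big)+\cos\theta\sum_{j\in\A}\langle DG_j,e_j\rangle .
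\]
No point lies in more than three windows. So by \eqref{dual} the first term has norm at most $C(\sum_\A\eps_j^2k_j^2)^{1/2}\le C\varrho_\A$. The second has norm at most $C\sum_\A\eps_jk_j^2\le C\varrho_\A(\sum_jk_j^2)^{1/2}$. This proves the first bound.

For the second, apply the first to $F=Z$. It remains to treat the sums
\[
\sum_j\eps_j\pi_j^{ii'}\sum_{l\in\A}\langle D(\alpha_j^i\beta_j^{i'}),\1_Au_l\rangle .
\]
Terms with $l\ge j$ vanish. The inner sum over $l\le j-3$ is $\G_{T_{j-2}}$-measurable, and its norm is at most $C\varrho_\A$ by the first bound. By \eqref{burk} these terms contribute at most $C\varrho_\A$. The terms with $l\in\{j-2,j-1\}$ contribute at most $C\sum_{l\in\A}(\eps_{l+1}+\eps_{l+2})\eps_l\ell_l^H\le C\varrho_\A$, where $\eps_j=0$ for $j>N$.

Finally, $\|\1_IDF\|_p\le C|I|^H$ for every regular $F$. The third bound follows from this and from \eqref{burk} applied to $\1_Ig_0$.
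\end{proof}
The first term in \eqref{inter} is thus $O(\varrho)$. In the second we have to remove one derivative from $h$.

\subsection{Long and short cells}
Remove the cells one at a time, in order of decreasing length, as long as the squared length of the longest remaining cell exceeds $1/64$ of the sum of the remaining squared lengths. Call the removed cells \emph{long} and the others \emph{short}.

The $i$th long cell has squared length at most $(63/64)^{i-1}r^2$. If there is a long cell, then $r<8\Delta_*$ and $\varrho\ge\Delta_*^H/8$. Hence
\begin{equation}\label{long}
\sum_{\Pi_j\text{ long}}\Delta_j^H\le C\varrho .
\end{equation}
Let $\A$ be the set of $j$ for which $\Lambda_j$ consists of short cells, and let $L=\bigcup_{j\notin\A}\Lambda_j$. For $j\notin\A$ the window contains a long cell of length at least $\ell_j/3$. So Lemma \ref{orth} and \eqref{long} give $\|\1_Lg\|_2\le C\sum_{j\notin\A}\ell_j^H\le C\varrho$.

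Let $D'$ and $\delta'$ refer to $W'$, with $W$ held fixed. Then $D'h'(ZM)=\sin\theta\,Zh''(ZM)u$. Given $W$, the variable $g$ is a polynomial of degree two in $W'$. Therefore
\begin{equation}\label{part1}
\big|\sin\theta\,\E[UZh''(ZM)\langle\1_Lg,u\rangle]\big|=\big|\E[Uh'(ZM)\,\delta'(\1_Lg)]\big|\le C\|\1_Lg\|_2\le C\varrho .
\end{equation}
If all cells are long, then $L=(0,T]$ and the proof is complete.

Otherwise, let $S$ be the union of the short cells, and put $\sigma^2=r^{-2}\sum_{\text{short}}\Delta_j^2$. The mean of $\Delta_j^{2H}$ with weights $\Delta_j^2$ does not increase when the longest cells are removed. Thus $\varrho_\A\le C\sigma\varrho$. Since $u_j$ vanishes outside $L$ for $j\notin\A$, Lemma \ref{orth} shows that
\begin{equation}\label{Q}
Q=U\langle g,\1_{L^c}u\rangle\qquad\text{satisfies}\qquad\|Q\|_p+\|D'Q\|_p\le C\sigma\varrho .
\end{equation}
For $D'Q$ we used that $Q$ is a polynomial of degree three in $W'$, given $W$. The factor $\sigma$ in \eqref{Q} pays for one integration by parts on the short cells.

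\begin{lem}\label{neg}
$\E\|\1_Su\|^{-8}\le C\sigma^{-8}$.
\end{lem}
\begin{proof}
Let $n_j$ be the unit vector in the direction of $\alpha_j/|\alpha_j|\pm\beta_j/|\beta_j|$, with the plus sign if $c_j\ge0$. Then $2|(\alpha_j\cdot n_j)(\beta_j\cdot n_j)|\ge\sqrt{a_jb_j}$. Define the orthonormal functions $e_j=\Delta_j^{-1/2}n_j\1_{\Pi_j}$ and
\[
\chi_j=\frac{r\,\langle u,e_j\rangle}{\Delta_j\sqrt{a_jb_j}} .
\]
Only $u_{j-1},u_j,u_{j+1}$ enter $\chi_j$. So $\chi_j$ is $\G_{T_{j+2}}$-measurable and, given $\G_{T_{j-1}}$, it is an affine function of the later increments of $B$. The square $\Pi_j\times\Pi_j$ meets no rectangle $I_l\times J_l$ with $l\ne j$. Hence the conditional covariance of $\chi_j$ and $B(e_j)$ is $2(\alpha_j\cdot n_j)(\beta_j\cdot n_j)/\sqrt{a_jb_j}$.

It follows that $\chi_j$ is conditionally Gaussian with variance at least one. Let $\gamma=\E|\xi_1|^{-1/2}<\infty$. By Jensen's inequality,
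\begin{equation}\label{small}
\E[|\chi_j|^{-x}\,|\,\G_{T_{j-1}}]\le\gamma^{2x},\qquad0\le x\le1/2 .
\end{equation}
For short cells put $\omega_j=\Delta_j^2/(\sigma r)^2$. Then $\sum\omega_j=1$ and $\omega_j\le1/64$. Bessel's inequality and the weighted inequality between arithmetic and geometric means give
\[
\|\1_Su\|^2\ge\sigma^2\sum_{\text{short}}\omega_ja_jb_j\chi_j^2\ge\sigma^2\prod_{\text{short}}(a_jb_j)^{\omega_j}\prod_{\text{short}}|\chi_j|^{2\omega_j}.
\]
Raise this to the power $-4$. Apply H\"older's inequality with four factors: the first product, and the three residue classes modulo three in the second. We have $\E\prod(a_jb_j)^{-16\omega_j}\le\max_j\E(a_jb_j)^{-16}$. On each residue class, successive conditioning and \eqref{small} give $\E\prod|\chi_j|^{-32\omega_j}\le\gamma^{64}$.
\end{proof}

For $\epsilon>0$ put $v_\epsilon=\1_Su/(\|\1_Su\|^2+\epsilon)$. Then $\langle u,v_\epsilon\rangle\uparrow1$ almost surely as $\epsilon\downarrow0$, so
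\[
\sin\theta\,\E[Zh''(ZM)Q]=\lim_{\epsilon\to0}\E\langle D'h'(ZM),Qv_\epsilon\rangle=\lim_{\epsilon\to0}\E[h'(ZM)\,\delta'(Qv_\epsilon)].
\]
The differential of $x\mapsto x/(\|x\|^2+\epsilon)$ has operator norm at most $\|x\|^{-2}$. Since the rectangles $I_j\times J_j$ are disjoint,
\[
\|\1_{S\times S}D'u\|^2\le\frac4{r^2}\sum_ja_jb_j|\Lambda_j\cap S|^2,\qquad\text{so}\qquad\|\1_{S\times S}D'u\|_8\le C\sigma .
\]
Now \eqref{skor}, H\"older's inequality, Lemma \ref{neg} and \eqref{Q} yield
\[
\|\delta'(Qv_\epsilon)\|_2\le\Big\|\frac{|Q|+\|D'Q\|}{\|\1_Su\|}\Big\|_2\cdot2+\Big\|\frac{|Q|\,\|\1_{S\times S}D'u\|}{\|\1_Su\|^2}\Big\|_2\le C\Big(\frac{\sigma\varrho}\sigma+\frac{\sigma\varrho\cdot\sigma}{\sigma^2}\Big)\le C\varrho .
\]
Together with \eqref{part1}, this bounds the second term of \eqref{inter} by $C\varrho$. Integration over $\theta$ completes the proof.\hfill$\Box$

\section{Proof of Proposition \ref{sharp}\label{app:C}}
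Since $\E[\Er'/\sqrt V]=0$, the Wasserstein distance is at least $|\E[\Er/\sqrt V]|$.

(a) Here $\E\Er=\mu^X\mu^Y|\Rc|$, while $V$ is deterministic, $V\le2ab|\Rc|$ and $|\Rc|\ge r^2$.

(b) Take $T=d=2$. Let $M_n=\sqrt n\sum_{j\le n}W^1(\Pi_j)W^2(\Pi_j)$ for the cells of length $1/n$. Choose increasing powers of two $n_k$ with $\eta_{n_k}\le4^{-k}$, and put
\[
Z=\frac12+\sum_{k\ge1}2^{-k-3}\sin M_{n_k}\in\Big[\frac38,\frac58\Big].
\]
Let $\psi\ge0$ be smooth, vanish on $[0,1]$ and have integral one over $[1,2]$. Define
\[
\alpha_t=\Big(\sqrt{1+\psi(t)(Z^{-2}-2)},\,0\Big),\qquad\beta_t=(0,1).
\]
The norms $\|D_sM_n\|_p$ and $\|D^2M_n\|_p$ are bounded uniformly in $n$ and $s$. So the model satisfies all the stated conditions.

For step $1/n$ we have $nV=Z^{-2}$ and $\E[\sqrt n\,\Er\,|\,\F_1]=M_n$. Hence $\E[\Er/\sqrt V]=\E[ZM_n]$. The characteristic function of $M_n$ is $(1+y^2/n)^{-n/2}$, so
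\[
\E[M_n\sin M_n]=(1+1/n)^{-n/2-1}\ge1/4 .
\]
If $n$ divides $n'$, then
\[
\E[M_{n'}\sin M_n]=\sqrt{n/n'}\,\E[M_n\sin M_n],\qquad\E[M_n\sin M_{n'}]=\sqrt{n/n'}\,\E[M_{n'}\sin M_{n'}].
\]
The first identity follows by conditioning on the coarse increments. For the second, expand $M_n$ in the fine increments. Changing the sign of one fine increment of $W$ leaves $M_{n'}$ unchanged, so the products from different fine cells drop out.

All terms of $\E[ZM_{n_k}]$ are therefore non-negative, and $\E[ZM_{n_k}]\ge2^{-k-5}\ge2^{k-5}\eta_{n_k}$.\hfill$\Box$

\section{Proof of Theorem \ref{T4}\label{app:D}}
Localize as in Appendix \ref{app:A}. For a bin $A$ we have $|A|\to0$, $\Delta_*/|A|\to0$ and $\sum_{T_j\in A}\ell_j\le C|A|$.

By \eqref{burk}, the martingale parts of $\sum_{T_j\in A}X(I_j)Y(J_j)$ differ from $\sum_{T_j\in A}\int_{\Pi_j}c$ by $O((\Delta_*|A|)^{1/2})$ in $L^2$. The latter sum is $\int_Ac+O(\Delta_*)$. Since $\sum_j(\int_{\Lambda_j}|\mu|)^2\le C\Delta_*$, the Cauchy--Schwarz inequality bounds the drift terms by $C(\Delta_*|A|)^{1/2}$ in $L^2$ as well. As $c$ is uniformly continuous in $L^2$, we get $\sup_{0<t\le T}\|\hat c_t-c_t\|_2\to0$. The same argument applies to $\hat a$ and $\hat b$.

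Let $\Sigma_t$ be the spot covariance matrix of $(X,Y)$. Projection onto the positive semidefinite matrices is a contraction in the Frobenius norm, and the matrix square root is H\"older continuous of order $1/2$. Hence
\[
\sup_{0<t\le T}\|\hat\Sigma_t^{1/2}-\Sigma_t^{1/2}\|_4\longrightarrow0 .
\]
The conditional law of $\Er'$ depends on $\alpha$ and $\beta$ only through $\Sigma$. We may therefore build $\Er'$ from $\int\Sigma^{1/2}dW^*$. Bilinearity and \eqref{bil} then give $\|\Er^*-\Er'\|_2=o(r)$. Since $V\ge K_0^{-4}r^2$, the conditional form of \eqref{cw} shows that $\sup_x|\hat\Psi(x)-\Psi(x)|\to0$ in probability.

By Theorem \ref{T1}, both $\hat\Psi(\Er)$ and its left limit $\hat\Psi(\Er-)$ differ by $o_p(1)$ from a variable that converges stably to the uniform law. Consequently $\P(\hat q_{p/2}\le\Er\le\hat q_{1-p/2})\to1-p$. The convergence is uniform because the sequence of schemes was arbitrary.\hfill$\Box$

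\end{document}
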